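# The refining period needed by an approximate gradient method with piecewise polynomial controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chryssoverghi (2005) proved that a progressively refining Armijo gradient method converges on unconstrained coercive optimal control problems, provided that the computed controls and their divided differences remain bounded. We study the method without the hypothesis on divided differences. We consider explicit Runge-Kutta schemes whose quadrature formula is the Newton-Cotes rule, with positive weights, on the control nodes. For controls of degree $l\le1$, every uniformly bounded sequence of iterates converges in $L^2$, whatever the refining schedule. For $l\ge2$, the number of iterations per grid that guarantees this has exact order $\kappa\log\kappa$ for large condition numbers $\kappa$. The lower bound holds for all backtracking parameters and refining factors. It comes from problems $\min\int\varphi(w)\,dt$, with $\varphi$ analytic and strongly convex and with $O(\log\kappa)$ control components, in which an open set of initial controls yields bounded sequences without strong accumulation points. In a fixed, sufficiently large control dimension, the construction gives a lower bound of order $\kappa$.

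**Keywords:** optimal control, gradient method, Armijo step, progressive refining, piecewise polynomial controls, lower bound.

## 1. Introduction

Descent methods that refine the discretization as they proceed are well established in optimal control. Consistent approximations were developed for this purpose in Polak (1997) and, for Runge-Kutta schemes, in Schwartz and Polak (1996). Pironneau and Polak (2002) allow approximate gradients and decide when to refine by a test on the progress made. In Chryssoverghi, Coletsos and Kokkinis (2001), refining is combined with approximate adjoints. Chryssoverghi (2005) treats general explicit Runge-Kutta schemes and piecewise polynomial controls of degree $l$, and leaves the refining schedule free. His Theorem 4.1 concerns strong accumulation points, if any exist. His Theorem 4.2 gives strong convergence for unconstrained coercive problems, on the assumption that the iterates and their divided differences (DD) are uniformly bounded. The DD hypothesis concerns the output of the algorithm, and it excludes oscillations on the scale of the grid from the outset. In the classical analysis of nested iteration (Hackbusch, 1985), one requires instead that the contraction achieved on each grid outweigh the norm of the interpolation. This is only a sufficient condition. Failures of convergence on convex problems are known for the heavy-ball method (Lessard, Recht and Packard, 2016), for exact line search without strong convexity (Bolte and Pauwels, 2022), and for certain V-cycles (Wong, 2026). We know of no such example for the refining Armijo method, and of no lower bound on the number of iterations per grid that it needs in order to converge.

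Here we determine the price of removing the DD hypothesis for unconstrained coercive problems. We keep the hypothesis that the iterates are bounded. We also suppose that the quadrature formula of the Runge-Kutta scheme is the Newton-Cotes rule on the control nodes, as in all the computations of Chryssoverghi (2005). Let $\kappa$ be the condition number defined in (4.2). For $l\le1$ the DD hypothesis can simply be deleted. For $l\ge2$ it can be replaced by the requirement of $O(\kappa\log\kappa)$ iterations on each grid (Theorem 4.1). The main result is that this requirement cannot be improved, not even by the logarithm, if the control dimension is unrestricted (Theorem 5.1 and Corollary 5.1). With a refining period equal to a small multiple of $\kappa\log\kappa$, the method can be trapped in a stable oscillation that reproduces itself on every grid. This happens although the data are analytic, the optimal control is constant, the discrete gradient is exact, and every step search succeeds. In particular, for $l\ge2$ the DD hypothesis cannot be dropped from Theorem 4.2 of that paper, and strong accumulation points need not exist even under strong convexity.

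## 2. The continuous optimal control problem

The problem is to minimize $G(w):=g(y(T))$, where

$$y'=f(t,y,w)\ \text{ in } I:=[0,T],\qquad y(0)=y^0,$$

with $y(t)\in\mathbb R^p$ and $w\in L^\infty(I,\mathbb R^q)$. The Euclidean norm is written $\|\cdot\|$, and the norms of $L^2$ and $L^\infty$ are written $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The gradient of the cost is $G'(w)=f_u(\cdot,y,w)^Tz$, where

$$z'=-f_y(t,y,w)^Tz,\qquad z(T)=\nabla g(y(T)).$$

We assume the following throughout.

**(A1)** The functions $f,f_y,f_u,\nabla g$ are locally Lipschitz in all variables, and $f_y$ is bounded on $I\times\mathbb R^p\times B$ for each bounded $B\subset\mathbb R^q$.

**(A2)** There are constants $0<\beta\le L$ such that, for $u,v\in L^\infty$,

$$\|G'(u)-G'(v)\|_2\le L\|u-v\|_2,\qquad (G'(u)-G'(v),u-v)_2\ge\beta\|u-v\|_2^2 .$$

By (A2), $G$ and $G'$ extend by density to $L^2$, where $G$ is strongly convex and has a unique minimizer $w^*$. The excess cost $\mathcal E(u):=G(u)-G(w^*)$ satisfies the standard inequalities

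$$\frac\beta2\|u-w^*\|_2^2\le\mathcal E(u)\le\frac L2\|u-w^*\|_2^2,\qquad \|G'(u)\|_2^2\ge2\beta\,\mathcal E(u).\tag{2.1}$$

Our examples have $T=1$, $y'=\varphi(w)$, $y(0)=0$ and $g(y)=y$, that is,

$$G(w)=\int_0^1\varphi(w(t))\,dt.\tag{2.2}$$

Such a problem satisfies (A1) and (A2) if $\varphi$ is smooth and the eigenvalues of its Hessian lie in $[\beta,L]$. Its optimal control is constant.

## 3. Discretizations

Fix a degree $l\ge0$ and an integer refining factor $M\ge2$. A grid $\Delta$ consists of $N$ cells with end points $t_i=ih$, where $h=T/N\le1$. Its refinement $\Delta'$ is obtained by cutting each cell into $M$ equal parts.

For $l\ge1$, the nodes of the $i$-th cell are $t_i^k=t_{i-1}+kh/l$, $k=0,\dots,l$. The corresponding Newton-Cotes weights $C^k=C^{l-k}$ have sum 1, and we suppose that they are positive. For $l=0$ there is one node in each cell, and $C^0=1$.

Let $W(\Delta)\subset W(\Delta')$ be the space of controls that are polynomials of degree at most $l$ on each cell. Their nodal values $w_i^k$ are taken cell by cell, and we set

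$$\|w\|_\Delta^2:=h\sum_{i,k}C^k\|w_i^k\|^2 .$$

By Lagrange's formula there is $\Lambda\ge1$, depending only on $l$, such that on the $i$-th cell

$$\|w(t)\|^2\le\Lambda^2\sum_kC^k\|w_i^k\|^2,\qquad w\in W(\Delta).\tag{3.1}$$

The state equation is discretized by an explicit Runge-Kutta scheme, with abscissae in $[0,1]$ and nonnegative weights of sum 1. This gives grid values $y_i$ and the discrete cost $G_\Delta(w):=g(y_N)$. The same scheme, applied backward to the adjoint equation, gives values $z_i$. Intermediate states and adjoints, in particular the values $y_i^k,z_i^k$ at the nodes, are obtained by dense output. Thus each is a neighbouring grid value plus $h$ times a fixed linear combination of stage evaluations. The *approximate gradient* $\Gamma(w)\in W(\Delta)$ is defined by its nodal values

$$\Gamma_i^k:=f_u(t_i^k,y_i^k,w_i^k)^Tz_i^k .$$

Our last standing assumption is the following.

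**(A3)** If $l\ge1$, the weights of the stages with abscissa $k/l$ add up to $C^k$, for $k=0,\dots,l$, and all other stages have weight zero.

It holds for Heun's scheme with $l=1$, for Kutta's third order scheme and the classical fourth order scheme with $l=2$, and for the $3/8$ scheme with $l=3$. For problem (2.2) the discrete adjoint equals 1, and (A3) gives

$$G_\Delta(w)=h\sum_{i,k}C^k\varphi(w_i^k),\qquad\Gamma_i^k=\nabla\varphi(w_i^k).\tag{3.2}$$

In that case $\Gamma$ is the exact gradient of $G_\Delta$ for the norm $\|\cdot\|_\Delta$.

Without DD bounds, $G_\Delta(w)$ need not be close to $G(w)$, so we compare it with the cost of a different control. Call $u$ an *arrangement* of $w\in W(\Delta)$ if, for each $i$, the $i$-th cell splits into sets of measures $C^0h,\dots,C^lh$ on which $u$ equals $w_i^0,\dots,w_i^l$ respectively. Let $Sw$ be the arrangement in which these sets are consecutive intervals. The map $S$ is linear, and $\|Sw\|_2=\|w\|_\Delta$.

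**LEMMA 3.1** *Let $w\in W(\Delta)$ with $\|w\|_\infty\le\rho$, and let $u$ be an arrangement of $w$. Then*

$$|G_\Delta(w)-G(u)|\le Ch,\qquad\|S\Gamma(w)-G'(Sw)\|_\infty\le Ch,\qquad\|\Gamma(w)\|_\infty\le C,$$

*where $C$ depends on $\rho$ but not on $\Delta$, $w$ or $u$.*

*Proof.* By (A1) and Gronwall's inequality, the exact and discrete states and adjoints and all stage values are uniformly bounded. This gives the last estimate. Within a cell, all these quantities differ from the corresponding grid values by $O(h)$. Hence (A3) and the symmetry of the $C^k$ give

$$y_i=y_{i-1}+h\sum_kC^kf(t_{i-1},y_{i-1},w_i^k)+O(h^2),$$

$$z_{i-1}=z_i+h\sum_kC^kf_y(t_{i-1},y_{i-1},w_i^k)^Tz_i+O(h^2).$$

Integration over a cell shows that the values at the $t_i$ of the exact state and adjoint of $u$ satisfy the same two relations. By the discrete Gronwall inequality, applied forward and then backward, they differ from $y_i$ and $z_i$ by $O(h)$. The first two estimates now follow from the local Lipschitz continuity of $g$ and $f_u$. ■

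Let $S'$ be the map $S$ for the grid $\Delta'$. Let $P_\Delta$ be the $L^2$ projection onto the functions that are constant on each cell, and set $\varpi_\Delta:=\|w^*-P_\Delta w^*\|_2$. Then $\varpi_\Delta\to0$ as $h\to0$.

**LEMMA 3.2** *Let $w\in W(\Delta)$ with $\|w\|_\infty\le\rho$.*

*(i) If $l\le1$, then $\mathcal E(S'w)\le\mathcal E(Sw)+Ch$, with $C$ independent of $\Delta$ and $w$.*

*(ii) For every $l$,*

$$\max\big(\|w-w^*\|_2,\ \|S'w-w^*\|_2\big)\le\Lambda\|Sw-w^*\|_2+(\Lambda+1)\varpi_\Delta .$$

*Proof.* (i) For $l=0$ we have $S'w=Sw$. Let $l=1$, and denote by $t^*$ the mirror image of $t$ in the midpoint of its cell. On the $i$-th cell,

$$S'w=(1-m)w_i^0+m\,w_i^1,$$

where $m$ is a step function with values in $[0,1]$ and $m(t)+m(t^*)=1$ a.e.

For $\alpha\in(0,1)$ and $t$ in the left half of the cell, define $(u_\alpha(t),u_\alpha(t^*))$ to be $(w_i^1,w_i^0)$ if $m(t)>\alpha$, and $(w_i^0,w_i^1)$ otherwise. Each $u_\alpha$ is an arrangement of $w$, only finitely many of them are distinct, and $S'w=\int_0^1u_\alpha\,d\alpha$. By convexity and Lemma 3.1,

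$$G(S'w)\le\int_0^1G(u_\alpha)\,d\alpha\le G(Sw)+Ch.$$

(ii) Put $v:=w-P_\Delta w^*\in W(\Delta)$. By (3.1), both $\|v\|_2$ and $\|S'v\|_2$ are at most $\Lambda\|Sv\|_2$. Since $S$ and $S'$ leave $P_\Delta w^*$ fixed, the triangle inequality gives the result. ■

## 4. Approximate gradient method

Without constraints, and without the optional enlargement of the step, the method of Chryssoverghi (2005) takes the following form. In the notation of that paper, $\hat\tau=s/\gamma$, $\tau=\alpha/\gamma$ and $e_n=-\|\Gamma_n\|_{\Delta_n}^2/(2\gamma)$.

**Algorithm**

*Step 1.* Choose $b,c\in(0,1)$, $\hat\tau>0$, a grid $\Delta_1$ and $w_1\in W(\Delta_1)$. Set $n:=1$.

*Step 2.* Compute $\Gamma_n:=\Gamma(w_n)$ on $\Delta_n$.

*Step 3.* Find the first $\tau$ among $\hat\tau,c\hat\tau,c^2\hat\tau,\dots$ for which

$$D(\tau):=G_{\Delta_n}(w_n-\tau\Gamma_n)-G_{\Delta_n}(w_n)+\frac b2\,\tau\|\Gamma_n\|_{\Delta_n}^2\le0,\tag{4.1}$$

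and set $w_{n+1}:=w_n-\tau\Gamma_n$. If there is no such $\tau$, set $w_{n+1}:=w_n$.

*Step 4.* Take $\Delta_{n+1}:=\Delta_n$ or $\Delta_{n+1}:=\Delta_n'$, as the refining schedule prescribes. Increase $n$ by one and return to Step 2.

Every schedule is required to refine infinitely often. It has *period $K$* if exactly $K$ iterations are made on each grid. The *condition number* is

$$\kappa:=\max(L,1/\hat\tau)/\beta .\tag{4.2}$$

It equals $L/\beta$ unless the first trial step is shorter than $1/L$.

Part (ii) of the next theorem is the usual nested iteration argument, which Lemma 3.1 makes available for oscillating controls.

**THEOREM 4.1** *Assume (A1)–(A3), and let the sequence $(w_n)$ generated by the Algorithm be bounded in $L^\infty$. Suppose that either*

*(i) $l\le1$, or*

*(ii) at least $\dfrac{\kappa}{bc}\log(4\Lambda^2\kappa)$ iterations are made on all but finitely many grids.*

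*Then $w_n\to w^*$ in $L^2$, and $w^*\in L^\infty$.*

*Proof.* Below, $C$ and $C_1$ denote constants independent of $n$, and $S_n$ is the map $S$ for $\Delta_n$. Put $u:=S_nw_n$, $v:=S_n\Gamma_n$ and $\mathcal E_n:=\mathcal E(u)$.

Let $\tau_*$ be the largest trial step not exceeding $1/L$. Then $\tau_*\ge c/(\beta\kappa)$. The trial controls are uniformly bounded, so Lemma 3.1 and (A2) give

$$D(\tau_*)\le-\tfrac12(1-b)\tau_*\|v\|_2^2+C_1h_n .$$

If the right-hand side is nonpositive, a step $\tau\ge\tau_*$ is accepted. Otherwise $\tau_*\|v\|_2^2\le Ch_n$, and Step 3 does not increase the discrete cost. In both cases,

$$G_{\Delta_n}(w_{n+1})-G_{\Delta_n}(w_n)\le-\tfrac b2\tau_*\|v\|_2^2+Ch_n .$$

By Lemma 3.1 and (2.1), $\|v\|_2^2\ge2\beta\mathcal E_n-Ch_n$. Another application of Lemma 3.1 yields

$$\mathcal E(S_nw_{n+1})\le(1-bc/\kappa)\,\mathcal E_n+Ch_n .\tag{4.3}$$

In case (i), Lemma 3.2 (i) allows us to replace the left-hand side by $\mathcal E_{n+1}$. Since $h_n\to0$, we obtain $\mathcal E_n\to0$.

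In case (ii), Lemma 3.2 (ii) and (2.1) show that at each refinement

$$\mathcal E_{n+1}\le2\Lambda^2\kappa\,\mathcal E(S_nw_{n+1})+L(\Lambda+1)^2\varpi_{\Delta_n}^2 .$$

Let $n<n'$ be the first indices on two successive grids. Iterating (4.3), we find $\mathcal E_{n'}\le\frac12\mathcal E_n+o(1)$ as $n\to\infty$. Hence $\mathcal E_n\to0$ along these first indices, and then, by (4.3), along all indices.

In both cases, (2.1) and Lemma 3.2 (ii) give $w_n\to w^*$ in $L^2$. The limit is bounded because the sequence is. ■

## 5. Examples of non-convergence

In this section $l\ge2$, and the problems have the form (2.2). We may take $\hat\tau=1$, since the Algorithm for $\varphi/\hat\tau$ with first trial step $\hat\tau$ has the same iterates and the same $\kappa$ as the Algorithm for $\varphi$ with first trial step 1.

The control is written $u=(x,\zeta,\xi)$, with $x$ and $\xi$ scalar. The three components play the following roles.

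- Just before a refinement, $x$ is a parabola on each cell. It is nonnegative at the nodes but negative between two of them. Refining exposes a negative value, and the discrete cost jumps up.
- This cost is spent by passing it along the coordinates of $\zeta$. Meanwhile the step search accepts longer and longer steps. The last three of these reshape $x$ into a magnified copy of the parabola on each new cell.
- The component $\xi$ then zigzags and forces short steps. These use up the rest of the period in undoing the magnification.

The chain in $\zeta$ is of the kind used in lower complexity bounds (Nesterov, 2004). Chains of one-sided Huber functions are used for predetermined step sizes by Jung, Cho and Yun (2026); see also Ye and Liu (2026). The zigzag is the classical worst case of steepest descent (Akaike, 1959). In our setting the Armijo rule itself must select the steps, and the whole process must restart at every refinement.

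**Fixed constants.** The objects introduced in this part depend only on $l,M,b,c$. Set $R:=Ml$ and, for $j=0,\dots,R$,

$$X_j:=j(2j-3),\qquad\pi(j):=\operatorname{dist}(j,2l\mathbb Z),\qquad Y_j:=X_{M\pi(j)} .$$

Then $X_0=0$, $X_1=-1$ and $2=X_2<\dots<X_R$. Each $Y_j$ lies in $\{0\}\cup[2,X_R]$, with $Y_0=0$ and $Y_1\ge2$.

Suppose that $M$ divides the number of cells of a grid. We group the cells into *blocks* of $M$ consecutive cells, and number the node positions of each block $0,\dots,R$, starting from either end. Let $\omega_j>0$ be the sum of the weights $hC^k$ of all nodes numbered $j$. By the symmetry of the $C^k$, the number $\omega_j$ depends neither on the grid nor on the ends chosen.

Since $b<1$, we can choose $r\in(1,2)$, $\eta\in(0,\frac12)$, $\varepsilon\in(0,\frac14)$ and $\vartheta$ such that

$$(1-\eta)^2-\varepsilon>\frac b2(1+r^2),\qquad\frac{2-b}{2/c-2+b}<\vartheta<\frac{2-b}b .\tag{5.1}$$

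Let $Q\ge r^2/\varepsilon>4$ be an integer power of $1/c$.

Let $H$ be a nondecreasing $C^\infty$ function, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Define the convex functions

$$\psi(t):=\int_0^tH(s/\eta)\,ds,\qquad\Omega(t):=\frac{12}c\,\psi\Big(\frac{c(t-1)}{1-c}\Big).$$

We have $\psi=0$ on $(-\infty,\eta/2]$, $\psi'=1$ on $[\eta,\infty)$, and $1-\eta\le\psi(1)\le1$. The function $\Omega$ vanishes on a neighbourhood of $(-\infty,1]$, and $\Omega(t)\ge6t$ for $t\ge1/c$.

For $t\ge0$ put $H_1(t):=H(t^\alpha)$, with $\alpha>0$ so small that $tH_1'(t)\le c/4$. This function vanishes on some interval $[0,t_0]$, $t_0>0$, and equals 1 on $[1,\infty)$. Choose an integer $J_0\ge1$ with

$$2\Lambda(1-c/2)^{J_0-1}\le t_0 .\tag{5.2}$$

Finally, choose $\delta>0$ and then $\sigma>0$ such that

$$\delta(1+\max H')\le\tfrac12,\quad\delta(X_R+1)\le\tfrac1{32},\quad64\,\sigma X_R\max H'\le\delta,\quad\sigma X_R\le\tfrac\eta4,\tag{5.3}$$

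and set $\lambda:=1-\delta$.

**The intended steps.** Let the dimension $q$ be large, and let $K\ge(2Q)^q$. Until the end of Lemma 5.2, the constants in $O(\cdot)$ depend only on $l,M,b,c$, and $o(1)$ refers to $q\to\infty$, uniformly in $K$ and in the grid. Put

$$J:=q-4,\qquad\nu:=J-J_0,\qquad K':=K-J-3 .$$

Let $\bar a$ be the largest integer power of $c$ with $K'\bar a\le\frac\nu4\log r$. Let $a:=c^{i_0}\bar a$, where the integer $i_0$ satisfies $c/2<c^{i_0}\le1/2$. Set

$$A:=(1-\lambda\bar a)^{-K'},\qquad\lambda':=2/\bar a-\lambda .$$

For large $q$ these definitions give

$$\bar a\le Q^{-\nu},\qquad K'\bar a>\frac{c\nu}4\log r,\qquad\frac1a=O(K/q),\qquad1\le A\le e^{2K'\bar a}\le r^{\nu/2}.\tag{5.4}$$

In particular, $aA=o(1)$ and $c/2\le a\lambda'\le1$.

The $K$ steps of one period are to be the following powers of $c$:

$$\tau_k:=\begin{cases}a,&0\le k\le J_0,\\ Q^{k-J},&J_0<k<J,\\ 1,&J\le k\le J+2,\\ \bar a,&J+3\le k<K.\end{cases}$$

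Set $\rho_0:=1$. Define $\rho_{k+1}:=r\rho_k$ for $J_0\le k<J$, and $\rho_{k+1}:=\sqrt\varepsilon\,\rho_k$ for the other $k\le J+1$. Put $E_k:=\rho_k^2/\tau_k$ for $0\le k\le J+2$. Since $\tau_{k+1}\ge Q\tau_k$ for $J_0\le k<J$, we have

$$E_{k+1}\le\varepsilon E_k,\qquad E_k\ge E_{J+2}=\varepsilon^{J_0+2}r^{2\nu},\qquad A^2/E_k=o(1).\tag{5.5}$$

**The integrand.** Let $\Pi_k:=\prod_{i<k}(1-\lambda\tau_i)$. Since $\sum_{i<J}\tau_i\le\frac13+o(1)$, we have $\Pi_J\ge\frac12$ for large $q$.

Put $\tilde X_1:=\frac14$ and $\tilde X_j:=X_j$ for $j\ne1$. The points $x_j:=\delta\Pi_J\tilde X_j$ lie in $[0,\delta X_R]$ and are at least $\delta/8$ apart. Define

$$F(x):=\delta xH(16x)-\sigma\sum_{j=1}^RY_j\Big[1-H\Big(\frac{32|x-x_j|}\delta\Big)\Big]-\frac A\sigma\,xH\Big(-\frac x\sigma\Big).$$

The terms are smooth, their supports have disjoint interiors, and the last term is nonincreasing. By (5.3), $F'\le\frac12$ and $|F'|=O(A)$. Moreover, for $j=0,\dots,R$,

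$$F(x)=\delta x\ \text{ for }x\ge\tfrac1{16},\qquad F=-\sigma Y_j\ \text{ near }x_j,\qquad F(-\sigma Y_j)=AY_j .\tag{5.6}$$

Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=x-F(x)$. Then $\frac12\le\chi''=O(A)$, and $\chi'(x)=\lambda x$ for $x=0$ and for $x\ge\frac1{16}$. A gradient step of length 1 for $\chi$ is the map $F$.

Next define $\xi_*>0$ by

$$\omega_1\lambda'^2\xi_*^2=\vartheta\lambda^2\sum_j\omega_jY_j^2,\tag{5.7}$$

so that $\xi_*=O(a)$. Let

$$Z(\xi):=(1-a\lambda')\,\xi\,H_1(|\xi|/\xi_*),$$

and define $\theta$ by $\theta(0)=0$ and $a\theta'(\xi)=\xi-Z(\xi)$. Since $0\le Z'\le(1-c/2)(1+c/4)$, we have $c/(4a)\le\theta''\le1/a$. The function $\theta$ is even, and $\theta'(\xi)=\lambda'\xi$ for $|\xi|\ge\xi_*$. A gradient step of length $a$ for $\theta$ is the map $Z$.

Let $\zeta=(\zeta_1,\dots,\zeta_{J+2})$, so that $u=(x,\zeta,\xi)\in\mathbb R^q$. We also write $\zeta_0:=-x$, $\zeta_{J+3}:=\xi$ and $\rho_{J+3}:=A\xi_*=o(1)$. Put

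$$\mu_0:=1+\tfrac14(1-\lambda a)+a\chi'(-1)=\tfrac54+o(1),\qquad\mu_k:=1-\eta\tau_k\quad(1\le k\le J+2).$$

For $0\le k\le J+2$, put

$$r_k:=\frac{\rho_{k+1}}{\mu_k\rho_k}\in(0,4],\qquad v_k(u):=\frac{\zeta_k-r_k\zeta_{k+1}}{\rho_k}.$$

The integrand is

$$\varphi(u):=\chi(x)+\theta(\xi)+\frac\eta2\|\zeta\|^2+\sum_{k=0}^{J+2}\mu_kE_k\,\psi(v_k(u))+\sum_{k=0}^{J-1}E_k\,\Omega\Big(\frac{\zeta_{k+1}}{\rho_{k+1}}\Big).\tag{5.8}$$

All its terms are smooth and convex, and its minimizer is 0. For large $q$, the first three terms together have Hessian at least $\eta$ times the identity. The $k$-th term of either sum has Hessian of norm $O(1/\tau_k)=O(1/a)$, and each coordinate occurs in at most three terms of these sums. Hence (A2) holds with

$$\beta=\eta,\qquad L=O(1/a),\qquad\kappa=O(K/q).\tag{5.9}$$

For $\varepsilon_1\ge0$, let $\mathcal C(\varepsilon_1)$ be the class of discrete controls, on grids divided into numbered blocks, that satisfy at every node numbered $j$

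$$|x-X_j|\le\varepsilon_1,\qquad\|\zeta\|\le\varepsilon_1,\qquad|\xi|\le2\Lambda\xi_* .$$

We first compute the effect of the intended steps, and then show that the Algorithm takes them. The unit vectors of the $\zeta$-space are denoted by $\mathbf e_k$.

**LEMMA 5.1** *Let $q$ be large and $w^{(0)}\in\mathcal C(0)$. Define $w^{(k+1)}:=w^{(k)}-\tau_k\Gamma(w^{(k)})$ for $0\le k<K$. At a node numbered $j$, the components of $w^{(k)}$ are as follows.*

*(i) $\zeta^{(k)}=\rho_k\mathbf e_k$ if $j=1$ and $1\le k\le J+2$. In all other cases $\zeta^{(k)}=0$.*

*(ii) $x^{(k)}=\Pi_k\tilde X_j$ for $1\le k\le J$. Then*

$$x^{(J+1)}=x_j,\qquad x^{(J+2)}=-\sigma Y_j,\qquad x^{(J+3+i)}=A(1-\lambda\bar a)^iY_j\quad(0\le i\le K').$$

*(iii) $|\xi^{(k)}|\le2\Lambda\xi_*$ for $k<J_0$, and $\xi^{(k)}=0$ for $J_0\le k\le J+2$. For $0\le i\le K'$, the value $\xi^{(J+3+i)}$ is $(-1)^iA(1-\lambda\bar a)^i\xi_*$ if $j=1$, and 0 otherwise.*

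*Proof.* By (3.2), the nodes evolve separately. At each of the listed points, including the initial ones, the arguments of $\Omega$ in (5.8) are 0 or 1. At a node numbered 1 we have $v_k(w^{(k)})=1$ for $k\le J+2$. Every other value $v_i(w^{(k)})$ is at most $\eta/4$, for the following reasons:

- for $i=0$, because $x\ge-\sigma X_R$ and $\zeta_1\ge0$;
- for $1\le i\le J+1$, because $\zeta_i=0$ and $\zeta_{i+1}\ge0$;
- for $i=J+2$, because $\zeta_{J+2}=0$ and $4|\xi|/\rho_{J+2}=o(1)$.

Thus, near each listed point, all terms of the two sums vanish, with one exception: the $k$-th term of the first sum, at step $k\le J+2$ and at the nodes numbered 1. That term is affine near the point. Its contribution to the step changes $\zeta_k$ by $-\mu_k\rho_k$ and $\zeta_{k+1}$ by $+\rho_{k+1}$.

We now argue by induction on $k$. Consider first a node numbered 1. Step 0 sets $\zeta_1$ to $\rho_1$ and takes $x=-1$ to

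$$-1-a\chi'(-1)+\mu_0=\tfrac14(1-\lambda a).$$

For $1\le k\le J+2$, step $k$ takes $\zeta_k$ to $(1-\eta\tau_k-\mu_k)\rho_k=0$ and takes $\zeta_{k+1}$ from 0 to $\rho_{k+1}$. For $k=J+2$ this means $\xi^{(J+3)}=A\xi_*$.

All other changes of $x$, at any node, are gradient steps for $\chi$. They multiply $x$ by $1-\lambda\tau_k$ when $x=0$ or $x\ge\frac1{16}$. This covers all of them except steps $J+1$ and $J+2$, which are given by (5.6).

All other changes of $\xi$ are gradient steps for $\theta$. The first $J_0$ of them apply $Z$. We have $|Z(\xi)|\le(1-c/2)|\xi|$, and $Z(\xi)=0$ for $|\xi|\le t_0\xi_*$, so (5.2) gives $\xi^{(J_0)}=0$. In the last $K'$ steps, either $\xi=0$ or $|\xi|\ge\xi_*$, and $\xi$ is multiplied by $1-\lambda'\bar a=-(1-\lambda\bar a)$. ■

**LEMMA 5.2** *Let $q$ be large. At the control $w^{(k)}$ of Lemma 5.1, $0\le k<K$, the function $D$ of (4.1) satisfies $D(\tau_k)<0$, and $D(\tau)>0$ for every trial step $\tau>\tau_k$. These values are bounded away from zero independently of the grid and of $w^{(0)}\in\mathcal C(0)$.*

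*Proof.* Write $\Gamma:=\Gamma(w^{(k)})$.

(a) Let $k\le J+2$. At all points listed in Lemma 5.1, both $x$ and $\chi'(x)$ are $O(A)$, and $\xi=O(aA)$. Therefore

$$0\le\chi(x)+\theta(\xi)\le x\chi'(x)+\frac{\xi^2}{2a}=O(A^2).$$

The remaining part $\varphi-\chi-\theta$ vanishes except at the nodes numbered 1. Let $B_k$ be its value there for $w^{(k)}$. Then $B_0=\mu_0E_0\psi(1)\ge(1-\eta)E_0$ and $B_{J+3}=0$. For $1\le k\le J+2$,

$$(1-\eta)^2E_k\le B_k=E_k\big(\mu_k\psi(1)+\tfrac12\eta\tau_k\big)\le E_k .$$

With (5.5), this gives

$$G_\Delta(w^{(k)})-G_\Delta(w^{(k+1)})\ge\omega_1E_k\big[(1-\eta)^2-\varepsilon-o(1)\big].$$

Next, $\tau_k\|\Gamma\|_\Delta^2=\|w^{(k+1)}-w^{(k)}\|_\Delta^2/\tau_k$. Consider a node numbered 1. If $k\ge1$, the squared displacement of $\zeta$ is at most $(1+r^2)\rho_k^2$. If $k=0$, the squared displacement of $(x,\zeta)$ is at most $\frac{25}{16}+\varepsilon<1+r^2$. All other displacements, at any node, are $O(\tau_kA)$. Hence

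$$\tau_k\|\Gamma\|_\Delta^2\le\omega_1E_k\big[1+r^2+o(1)\big].\tag{5.10}$$

The first inequality of (5.1) now gives $D(\tau_k)<0$.

A longer trial step exists only if $k<J$. It has the form $\tau=t\tau_k$ with $t\ge1/c$, and it produces $\zeta_{k+1}=t\rho_{k+1}$ at the nodes numbered 1. Remove from $\varphi$ the term $E_k\Omega(\zeta_{k+1}/\rho_{k+1})$. What remains is convex, and has the same values and gradients as $\varphi$ at the nodal values of $w^{(k)}$. Therefore, by (5.10) and $r<2$,

$$D(\tau)\ge-t\tau_k\|\Gamma\|_\Delta^2+\omega_1E_k\Omega(t)\ge t\,\omega_1E_k\,[1-o(1)]>0 .$$

(b) Let $k\ge J+3$. Now $\Gamma=(\lambda x,0,\lambda'\xi)$. Put $V:=\lambda^2\|x\|_\Delta^2\ge4\lambda^2\omega_1$. By (5.7) and Lemma 5.1,

$$\lambda'^2\|\xi\|_\Delta^2=\vartheta V,\qquad\|\Gamma\|_\Delta^2=(1+\vartheta)V .$$

For every $\tau\ge\bar a$, the nonzero nodal values of $\xi$ and their trial values have modulus at least $\xi_*$. Since $\theta$ is even, the contribution of $\theta$ to the discrete cost changes by exactly $-\tau\vartheta V(1-\lambda'\tau/2)$.

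For $\tau=\bar a$, the contribution of $\varphi-\theta$ changes by $-\bar aV(1-\lambda\bar a/2)$. For any $\tau$ it changes by at least $-\tau V$, because $\varphi-\theta$ is convex. As $\lambda'\bar a/2=1-o(1)$, we obtain

$$\frac{D(\bar a)}{\bar aV}=-1+\frac b2(1+\vartheta)+o(1),$$

$$\frac{D(\tau)}{\tau V}\ge-1+\vartheta\Big(\frac1c-1\Big)+\frac b2(1+\vartheta)-o(1)\qquad\text{for }\tau\ge\bar a/c .$$

By the choice of $\vartheta$ in (5.1), the first expression is negative and the second is positive for large $q$.

None of the bounds in (a) and (b) depends on the grid or on $w^{(0)}$. ■

**THEOREM 5.1** *Let $l\ge2$, assume (A3), and let $M\ge2$, $b,c\in(0,1)$ and $\hat\tau>0$ be arbitrary. There are constants $q_0$ and $C_0>1$, depending only on $l,M,b,c$, with the following property. For all integers $q\ge q_0$ and $K\ge C_0^q$, there is a real analytic, strongly convex integrand on $\mathbb R^q$ such that problem (2.2) satisfies (A1) and (A2) with*

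$$\kappa\le C_0K/q,$$

*and such that the following holds. Let the number of cells of $\Delta_1$ be any multiple of $M$. Then, for every $w_1$ in a nonempty open subset of $W(\Delta_1)$, the Algorithm with refining period $K$ generates a sequence $(w_n)$ for which:*

*(i) every step search succeeds, and $(w_n)$ is bounded in $L^\infty$;*

*(ii) $(w_n)$ has no strong accumulation point in $L^2$, and $\liminf G(w_n)>\min G$;*

*(iii) $(w_n)$ does not converge weakly to the optimal control.*

*Proof.* Take $q$ large, $K\ge(2Q)^q$, and $\varphi$ as in (5.8). Let $\tilde\varphi$ be the convolution of $\varphi$ with a centred Gaussian. It is real analytic and has the same Hessian bounds as $\varphi$. By (5.9), the bound on $\kappa$ therefore holds for a suitable $C_0\ge2Q$. Since the Hessian of $\varphi$ is bounded, for any $\varepsilon_2>0$ a sufficiently narrow Gaussian gives

$$|\tilde\varphi-\varphi|+\|\nabla\tilde\varphi-\nabla\varphi\|\le\varepsilon_2\quad\text{on }\mathbb R^q .$$

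We show that, for suitable $\varepsilon_1,\varepsilon_2>0$, one period of the Algorithm for $\tilde\varphi$, followed by a refinement, maps $\mathcal C(\varepsilon_1)$ into itself. From now on, constants may depend on $\varphi$ and $K$, but not on the grid.

Let $\tilde w^{(0)}\in\mathcal C(\varepsilon_1)$, and let $w^{(0)}\in\mathcal C(0)$ have the same numbering and the same $\xi$-component. Apply the steps $\tau_k$ to $\tilde w^{(0)}$, using $\tilde\varphi$. Since $\nabla\varphi$ is Lipschitz, the resulting controls satisfy

$$\tilde w^{(k)}-w^{(k)}=O(\varepsilon_1+\varepsilon_2)\quad\text{at every node},\qquad0\le k\le K.\tag{5.11}$$

The quantities in (4.1) are weighted means over the nodes, and only finitely many trial steps occur in a period. By Lemma 5.2, the Algorithm for $\tilde\varphi$ selects exactly the steps $\tau_k$ when $\varepsilon_1$ and $\varepsilon_2$ are small.

Consider for a moment the case $\tilde\varphi=\varphi$. As seen in the proof of Lemma 5.1, the two sums in (5.8) are affine on balls of a fixed radius about the nodal values of the $w^{(k)}$. For small $\varepsilon_1$ they therefore do not affect the difference $\tilde w^{(k)}-w^{(k)}$, whose three components behave as follows.

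- The $\xi$-component remains zero.
- The $x$-component is zero for $k\ge J+2$, because $F$ is constant near each $x_j$.
- The $\zeta$-component is multiplied over the period by $\prod_k(1-\eta\tau_k)\le e^{-\eta K'\bar a}$. By (5.4), this factor is at most $1/(2\Lambda)$ for large $q$.

Since $A(1-\lambda\bar a)^{K'}=1$, the nodal values of $\tilde w^{(K)}$ satisfy

$$x=Y_j,\qquad\|\zeta\|\le\varepsilon_1/(2\Lambda),\qquad|\xi|\le\xi_* .$$

On the nodes of any cell, $\pi(j)$ runs through $0,\dots,l$ in increasing or decreasing order. Let $s\in[0,1]$ be the local coordinate of the cell, measured from the end where $\pi=0$. The polynomial

$$Rs\,(2Rs-3)\tag{5.12}$$

takes the value $X_{Mk}$ at $s=k/l$. Because $l\ge2$, it is the $x$-component of $\tilde w^{(K)}$ on that cell.

After refinement the cell becomes a block, with nodes at $s=j/R$. By (5.12) and (3.1), the new nodal values satisfy

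$$x=X_j,\qquad\|\zeta\|\le\varepsilon_1/2,\qquad|\xi|\le\Lambda\xi_* .$$

Each inequality defining $\mathcal C(\varepsilon_1)$ thus holds with a positive margin. Replacing $\varphi$ by $\tilde\varphi$ changes these values by $O(\varepsilon_2)$. If we fix a small $\varepsilon_1$ and then take $\varepsilon_2$ small enough, $\mathcal C(\varepsilon_1)$ is mapped into itself.

The class $\mathcal C(\varepsilon_1)$ contains a nonempty open subset of $W(\Delta_1)$. For $w_1$ in this subset, (5.11) holds in every period, and (i) follows.

By Lemma 5.1, $x^{(k)}$ vanishes at the nodes numbered 0. At the nodes numbered 1 it is a nonzero number that depends only on $k$. For small $\varepsilon_1$ and $\varepsilon_2$, every iterate therefore oscillates by at least a fixed positive amount on one cell of each block. By the equivalence of norms on polynomials, there is $d>0$ such that $\|w_n-P_{\Delta_n}w_n\|_2\ge d$ for all $n$. For every $u\in L^2$,

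$$\|w_n-u\|_2\ge\|(w_n-u)-P_{\Delta_n}(w_n-u)\|_2\ge d-\|u-P_{\Delta_n}u\|_2 ,$$

and the right-hand side tends to $d$. Together with (2.1), this proves (ii).

Finally, by (5.12), the mean value of $x$ at the start of each period is $R(4R-9)/6+O(\varepsilon_1)$. Since $R\ge4$, it exceeds 4 for small $\varepsilon_1$. The minimizer of $\tilde\varphi$ has norm at most $\varepsilon_2/\eta$, which we may take smaller than 1. This proves (iii). ■

*Remark.* The oscillation need not be present initially. If $\Delta_1$ has $M$ cells, we can start from the single parabola $w_1(t)=(Rt(2Rt-3),0,\dots,0)$.

*Remark.* The example also applies to the constrained algorithm of Chryssoverghi (2005), with $M=l$ and without DD constraints ($L'=+\infty$ in that paper). Take for the constraint set a cube whose interior contains the optimal control and all values of the bounded sequences $w_n$ and $w_n-\Gamma_n/\gamma$. All projections then leave their arguments unchanged, and the same sequence is generated.

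Fix now the schemes and the parameters $l,M,b,c,\hat\tau$. Let $K^*(\kappa)$ be the least positive integer with the following property: for every problem satisfying (A1) and (A2) with condition number at most $\kappa$, every $L^\infty$-bounded sequence generated with at least $K^*(\kappa)$ iterations on each grid converges in $L^2$ to the optimal control.

**COROLLARY 5.1** *Assume (A3). If $l\le1$, then $K^*(\kappa)=1$ for every $\kappa$. If $l\ge2$, there is a constant $C$, depending only on $l,M,b,c$, such that for all large $\kappa$*

$$C^{-1}\kappa\log\kappa\le K^*(\kappa)\le C\kappa\log\kappa .$$

*If $l\ge2$ and only problems of a fixed control dimension $q\ge q_0$ are admitted, then $K^*(\kappa)\ge q\kappa/C_0$ for all large $\kappa$.*

*Proof.* The upper bounds follow from Theorem 4.1.

For $q\ge q_0$, put $K:=\lfloor q\kappa/C_0\rfloor$. If $K\ge C_0^q$, Theorem 5.1 gives a problem of condition number at most $\kappa$ on which the period $K$ fails. Then $K^*(\kappa)\ge K+1\ge q\kappa/C_0$.

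For fixed $q$, the condition $K\ge C_0^q$ holds when $\kappa$ is large. It also holds for $q:=\lfloor\log\kappa/\log C_0\rfloor$ and large $\kappa$, since then $C_0^q\le\kappa\le K$. This choice gives the lower bound of order $\kappa\log\kappa$. ■

## 6. Final comments

Under (A1)–(A3), the role of the DD hypothesis depends on the degree of the controls. With piecewise constant or linear controls, refining takes convex combinations of nodal values. It cannot raise a convex cost by more than $O(h)$, and the hypothesis is superfluous. From degree two on, interpolation can overshoot, and the cost gained in this way can sustain an oscillation forever. Only a parabola is needed for this, so the failure is not a Runge phenomenon of high degree interpolation. By (3.2), it is not caused by non-matching adjoints either. It occurs in particular for the $3/8$ scheme with $l=M=3$ and $b=c=1/2$, which is the choice made in the computations of Chryssoverghi (2005).

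The logarithm in the examples is due to long steps. For problem (2.2) with $\hat\tau\le1/L$, the first trial step is always accepted. Each iteration then multiplies $\|w_n-w^*\|_{\Delta_n}$ by at most $1-1/\kappa$, and each refinement multiplies it by at most $\Lambda$. In that case any period $K>\kappa\log\Lambda$ gives convergence.

The constants $q_0$ and $C_0$ are large, and we have not tried to reduce them. The examples say nothing about scalar controls or very short periods. It remains open whether the logarithm is needed in a fixed control dimension, and what the threshold is for schemes that do not satisfy (A3).
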